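# A Short Proof of the McCaffrey–Gallant Convergence Rate for Single Hidden Layer Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

McCaffrey and Gallant showed that a cosine squasher network, trained by least squares on $n$ observations, estimates a function of $d$ variables with $m\ge d$ square integrable derivatives with squared $L_2$ error $O_p(n^{-2m/(2m+d+5)+\epsilon})$. A short proof of this theorem is given. Estimation error is controlled by one numerical inequality, $\exp\{\min(u,1)\}\le 1+u+u^2$, applied directly to the unbounded data. No concentration theorem, symmetrization or auxiliary estimator is used. Approximation error is controlled by writing the sine as an alternating sum of squashers. The conclusion is also somewhat stronger than the original. It holds in expectation, with $\log^3 n$ in place of $n^\epsilon$, for all $m>d/2$, and for possibly asymmetric noise with $m+2$ moments.

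**Key words:** Nonparametric Regression, Least Squares, Cosine Squasher, Oracle Inequality

## 1. Introduction.

The statistical theory of feedforward networks grew out of results on approximation. Gallant and White (1988) found a sigmoid, the cosine squasher, whose networks reproduce any finite Fourier series on a bounded set. White (1990) proved that least squares networks of growing complexity are consistent. Barron (1991) obtained risk bounds for networks whose weights lie on a grid.

McCaffrey and Gallant (1991), hereafter MG, combined these ideas to obtain a rate over Sobolev classes, with no grid restriction and with unbounded noise. Their proof first treats bounded noise, by applying a form of Bernstein's inequality twice and integrating the resulting tail bound. It then trains a second network on truncated errors and shows that the two networks agree with probability tending to one. Symmetry of the noise keeps the truncated errors centered. The weight constraints are checked by separate sums over the frequencies of each order.

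Later work offers other routes to the estimation bound. Schmidt-Hieber (2020) treats Gaussian noise, comparing empirical and population norms in one step and bounding the noise in another. Klusowski and Barron (2016) assume exponential moments and truncate the estimator. Kuchibhotla and Patra (2022) and Fan, Gu and Zhou (2022) allow finitely many moments and obtain finer tail information, by combining truncation with peeling and empirical process bounds. The most direct method, and the one closest to ours, bounds an exponential moment of the excess loss (Mehta and Williamson, 2014; van Erven et al., 2015). Under MG's assumptions, however, that moment can be infinite.

This paper makes the direct method work through one observation. No function can improve on the true regression function, at a given data point, by more than the squared error at that point. A single correction, the same for every network, therefore caps the exponent, and the capped exponential lies below a quadratic. Only two moments of the original excess loss then have to be computed.

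The other ingredients are borrowed. The division into approximation and estimation error follows MG. Lemma 1 is a compact form of the Gallant–White identity. Discretizing the weights goes back to White and Barron, and Barron also bounds the variance of the excess loss by its mean. Audibert and Catoni (2011) use quadratic bounds on truncated exponentials to construct robust estimators, whereas here such a bound is used to analyze least squares itself. A tail term like the one in Theorem 1 appears in Klusowski and Barron. The contribution is the shorter argument, not a new kind of oracle inequality.

Section 2 describes the model and states the basic inequality. Section 3 treats approximation, Section 4 obtains the rate, and Section 5 discusses it. The proofs are in the appendix. Beyond elementary analysis and probability, they use only Parseval's identity and the Sobolev extension theorem for a cube.

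## 2. Background.

The training set follows the model
$$y_t=f(x_t)+e_t,\qquad t=1,\dots,n,$$
where the pairs $(x_t,e_t)$ are independent copies of a pair $(x,e)$ with
$$E(e\mid x)=0,\qquad E(e^2\mid x)\le\sigma^2. \tag{1}$$
The distribution $\mu$ of $x$ has a bounded density on $\mathcal X=(\epsilon_0,2\pi-\epsilon_0)^d$, where $0<\epsilon_0<\pi$.

The function $f$ lies in the Sobolev space $H^m(\mathcal X)$ for an integer $m>d/2$. That is, its weak partial derivatives up to order $m$ are square integrable. On a cube it suffices to require this of $f$ and its derivatives of order exactly $m$, as MG do (Maz'ya, 2011, Section 1.1.11).

The cosine squasher is
$$\psi(u)=\begin{cases}0,&u\le-\pi/2,\\ (1+\sin u)/2,&|u|\le\pi/2,\\ 1,&u\ge\pi/2.\end{cases}$$
Let $\Lambda(q,\Delta)$ be the set of networks
$$g(x)=\beta_0+\sum_{i=1}^q\beta_i\,\psi(\gamma_i'x+\gamma_{i0}),\qquad \sum_{i=0}^q|\beta_i|\le\Delta,\qquad \sum_{i=1}^q\sum_{j=0}^d|\gamma_{ij}|\le q\Delta .$$
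The estimator $\hat g$ is any measurable minimizer of $\sum_t[y_t-g(x_t)]^2$ over this set. The proofs apply unchanged to a minimizer under strict constraints.

Define
$$r(g)=\|g-f\|_{2,\mu}^2=\int(g-f)^2d\mu,\qquad r_n(g)=\frac1n\sum_{t=1}^n\big\{[y_t-g(x_t)]^2-e_t^2\big\},$$
and put $D(g)=r(g)-2r_n(g)$. For any fixed $g^*\in\Lambda(q,\Delta)$ we have $r_n(\hat g)\le r_n(g^*)$ and $Er_n(g^*)=r(g^*)$. Hence
$$E\,r(\hat g)\le 2r(g^*)+E\,D(\hat g). \tag{2}$$
The next result is the tool for bounding the last term. It uses (1), but neither the smoothness of $f$ nor the form of the networks. Write $v_+=\max(v,0)$.

**Theorem 1.** Let $G$ be a set of $N$ measurable functions with $|g-f|\le B$ for every $g\in G$, where $B>0$. Put $A=2B^2+8\sigma^2$. Then
$$E\max_{g\in G}D(g)\le\frac{2A\log N}{n}+2E(e^2-A)_+ .\qquad\square$$

Below, $C$ denotes a constant that depends only on $f,\mu,\mathcal X,m$ and $\sigma$, and may change from line to line. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

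## 3. Bounding the approximation error.

A suitable $g^*$ in (2) is a partial sum of the Fourier series of $f$. The following identity turns that sum into a network.

**Lemma 1.** If $J$ is a positive integer and $|u|\le J\pi$, then
$$\sin u=\sum_{j=-J}^{J}(-1)^j\,[2\psi(u-j\pi)-1].\qquad\square$$

A single $J$ of order $K$ serves for all frequencies up to $K$. Since the Fourier coefficients of $f$ are absolutely summable, both weight constraints can then be read off directly.

**Theorem 2.** If $q\ge1$ and $\Delta\ge q^{1/(d+1)}$, there is a network $g^*\in\Lambda(q,\Delta/2)$ with
$$r(g^*)\le Cq^{-2m/(d+1)}.\qquad\square$$

## 4. The rate in $L_2$-norm.

Rounding the weights reduces $\Lambda(q,\Delta)$ to a finite set, to which Theorem 1 applies. The rounding takes place only in the proof and does not restrict the estimator.

**Theorem 3.** If $n\ge2$, $1\le q\le n$ and $q^{1/(d+1)}\le\Delta\le n$, then
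$$E\|\hat g-f\|_{2,\mu}^2\le C\Big\{q^{-2m/(d+1)}+\frac{\Delta^2q\log n}{n}\Big\}+2E(e^2-\Delta^2)_+ .\qquad\square$$

Substituting MG's choices of $q$ and $\Delta$ gives the main result.

**Corollary 1.** Suppose $E|e|^{m+2}<\infty$. Let $\hat g_n$ be the least squares network in $\Lambda(q_n,\Delta_n)$, where
$$q_n\asymp n^{(d+1)/(2m+d+5)},\qquad \Delta_n\asymp q_n^{2/(d+1)}\log n .$$
Then
$$E\|\hat g_n-f\|_{2,\mu}^2=O\big(n^{-2m/(2m+d+5)}\log^3n\big).$$
In particular, $\|\hat g_n-f\|_{2,\mu}^2=O_p(n^{-2m/(2m+d+5)+\epsilon})$ for every $\epsilon>0$. $\square$

MG assume that $m\ge d$ and that $e$ is symmetric, is independent of $x$, and has a finite moment of order $(2m+d+5)/2\ge m+3$. These conditions imply ours. Corollary 1 therefore contains their main theorem (their Corollary 1), for the same estimator with the same tuning.

## 5. Summary and Further Questions.

The proof bypasses MG's two intermediate estimation theorems, but both follow from it.

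Their Theorem 5 concerns training with the errors $e_tI\{|e_t|\le\Delta_n\}$. Under their assumptions these errors satisfy (1) with the same $\sigma$. Theorem 3 then applies with its last term equal to zero, and gives the rate in Corollary 1.

Their Theorem 0 concerns a bounded $f$ and a general class whose members, like the errors, take values in an interval of length $b_n\to\infty$. A subset $G$ of size $\exp(H_n)$ matches every member to within $O(\nu_n)$ in both $r$ and $r_n$. The interval contains $Ee=0$, so Theorem 1 applies with $\sigma=b_n$ and $B=b_n+\sup|f|$, again with no tail term. Inequality (2) now gives their bound $O\{r(g^*)+b_n^2H_n/n+\nu_n\}$.

Theorem 3 also permits smaller weights than MG use. If $E|e|^{2m+2}<\infty$, the choices $q\asymp n^{(d+1)/(2m+d+3)}$ and $\Delta=q^{1/(d+1)}$ make all three terms $O(n^{-2m/(2m+d+3)}\log n)$. This is still slower than the optimal rate $n^{-2m/(2m+d)}$ of Stone (1982). The present argument does not determine whether some tuning of this estimator attains that rate, or how far the moment condition in Corollary 1 can be lowered.

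## Mathematical Appendix.

**Proof of Theorem 1.** For every real $u$,
$$\exp\{\min(u,1)\}\le1+u+u^2. \tag{3}$$
For $u\le0$ this follows from Taylor's theorem, for $0\le u\le1$ from $\sum_{j\ge2}1/j!<1$, and for $u\ge1$ from $\exp(1)<3$.

Fix $g\in G$. Put $h=g(x)-f(x)$ and $z=(e-h)^2-e^2=h^2-2eh$, so that $r_n(g)$ is the average of $n$ independent copies of $z$. By (1),
$$Ez=r(g),\qquad Ez^2=Eh^4+4E(e^2h^2)\le(B^2+4\sigma^2)\,r(g)=\tfrac12A\,r(g).$$
Let $w=(e^2-A)_+$. Since $w\ge0$ and $-z\le e^2\le A+w$, we have $-(z+w)/A\le\min(-z/A,1)$. Thus (3) gives
$$E\exp\Big\{-\frac{z+w}{A}\Big\}\le1-\frac{Ez}{A}+\frac{Ez^2}{A^2}\le1-\frac{r(g)}{2A}\le\exp\Big\{-\frac{r(g)}{2A}\Big\}.$$
Let $\bar w=n^{-1}\sum_t(e_t^2-A)_+$, which does not depend on $g$. Multiplying the last bound over the $n$ independent observations yields
$$E\exp\Big\{\frac{n}{2A}\,[D(g)-2\bar w]\Big\}\le1 .$$
By Jensen's inequality, and because a maximum of positive terms is at most their sum,
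$$\exp\Big\{\frac n{2A}\,E\big[\max_{g\in G}D(g)-2\bar w\big]\Big\}\le\sum_{g\in G}E\exp\Big\{\frac{n}{2A}\,[D(g)-2\bar w]\Big\}\le N .$$
Taking logarithms completes the proof. $\square$

**Proof of Lemma 1.** The function $2\psi-1$ is odd, so both sides vanish at $u=0$. On the interval $|u-j\pi|<\pi/2$, with $|j|\le J$, only the $j$th summand varies, and its derivative is $(-1)^j\cos(u-j\pi)=\cos u$. These intervals cover $[-J\pi,J\pi]$ apart from finitely many points, and both sides are continuous. $\square$

**Proof of Theorem 2.** Every function in $H^m$ of a cube is the restriction of a function in $H^m(\mathbb R^d)$ (Stein, 1970, Chapter VI, Theorem 5). Extend $f$ in this way, and multiply by a smooth function that equals one on $\mathcal X$ and has compact support in $(0,2\pi)^d$. Let $a_k$, $k\in\mathbb Z^d$, be the moduli of the Fourier coefficients of the product, and write $|k|=\sum_j|k_j|$.

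Parseval's identity gives $\sum_k(1+|k|)^{2m}a_k^2<\infty$. Since $2m>d$, the Cauchy–Schwarz inequality gives $M=\sum_ka_k<\infty$. Taking real parts in the Fourier series, we obtain phases $|\phi_k|\le\pi$ such that
$$f(x)=\sum_ka_k\sin(k'x+\phi_k),\qquad |f(x)|\le M. \tag{4}$$
This holds almost everywhere on $\mathcal X$, and because $\mu$ has a density we may take it to hold everywhere.

For real $K\ge1$, let $S_K$ be the part of the sum with $|k|\le K$. The density of $\mu$ is bounded, so Parseval's identity gives
$$r(S_K)\le C\sum_{|k|>K}a_k^2\le CK^{-2m}.$$
Take $J=\lceil2K+1\rceil\le4K$. For $x\in\mathcal X$ and $|k|\le K$ we have $|k'x+\phi_k|\le J\pi$. By Lemma 1,
$$S_K(x)=\sum_{|k|\le K}\ \sum_{|j|\le J}(-1)^ja_k\,[2\psi(k'x+\phi_k-j\pi)-1].$$
This is a network with at most $(3K)^d\cdot9K$ hidden units. Its outer weights, including the constant, have absolute sum at most $27MK$. The inner weights of each unit have absolute sum at most $K+\pi+J\pi\le17K$.

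Let $L=\max(9\cdot3^d,\,27M)$ and $K=q^{1/(d+1)}/(2L)$. Then $LK^{d+1}\le q$ and $LK\le\Delta/2$. If $K\ge1$, it follows that $g^*=S_K$, padded with units of zero weight, lies in $\Lambda(q,\Delta/2)$. If $K<1$, take $g^*=0$, for which $r(g^*)\le M^2\le M^2K^{-2m}$. In both cases $r(g^*)\le Cq^{-2m/(d+1)}$. $\square$

**Proof of Theorem 3.** By (4), every $g\in\Lambda(q,\Delta)$ satisfies $|g-f|\le B$ with $B=\Delta+M$. Since $\Delta\ge1$, the constant $A=2B^2+8\sigma^2$ lies between $\Delta^2$ and $C\Delta^2$.

Form $\tilde g$ from $g$ by rounding each weight toward zero to a multiple of $n^{-2}$. This preserves the constraints. There are $(d+2)q+1$ weights, each of size at most $q\Delta\le n^2$. The set $G$ of rounded networks therefore has size $N$ with
$$\log N\le[(d+2)q+1]\log(2n^4+1)\le Cq\log n .$$
Because $0\le\psi\le1$ and $\psi$ is 1-Lipschitz,
$$|g-\tilde g|\le(q+1)n^{-2}+\Delta(2\pi d+1)n^{-2}\le C/n\quad\text{on }\mathcal X .$$
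Factoring the differences of squares in $r$ and $r_n$ gives, for all $g\in\Lambda(q,\Delta)$ simultaneously,
$$D(g)\le D(\tilde g)+\frac Cn\Big(B+\frac1n\sum_{t=1}^n|e_t|\Big).$$
The last term has expectation at most $C\Delta/n$. Theorem 1 now yields
$$E\,D(\hat g)\le\frac{C\Delta^2q\log n}{n}+2E(e^2-\Delta^2)_+ .$$
Insert this bound and the network of Theorem 2 into (2). $\square$

**Proof of Corollary 1.** Put $K=n^{1/(2m+d+5)}$, so that $q_n\asymp K^{d+1}$ and $\Delta_n\asymp K^2\log n$. Theorem 3 applies for all large $n$, and its terms satisfy
$$q_n^{-2m/(d+1)}\asymp K^{-2m},\qquad \frac{\Delta_n^2q_n\log n}{n}\asymp K^{-2m}\log^3n,$$
$$E(e^2-\Delta_n^2)_+\le\Delta_n^{-m}E|e|^{m+2}=O(K^{-2m}).$$
This proves the bound in expectation. Markov's inequality gives the bound in probability. $\square$
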